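# The Exact Consistency Threshold for Estimating the Least Disagree Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning needs a computable measure of how uncertain a prediction is. The *least disagree metric* (LDM) of Cho et al. (2024) is one such measure. It is estimated from $N$ sampled hypotheses and $M$ unlabeled points, and the estimator is known to be consistent when $M=\omega(\log N)$. Under the same assumptions, this paper finds the exact requirement when hypotheses are sampled by Gaussian perturbation. With finitely many parameters, the estimator is consistent for every admissible problem if and only if $M=\omega(\log\log N)$. For an arbitrary covariance on a Hilbert space, the threshold is an explicit function of the spectrum and is always $o(\log N)$. At the threshold, we compute the worst-case limit of the estimator with exact constants.

## 1 Introduction

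Labels are often expensive while unlabeled data are plentiful. Uncertainty-based active learning therefore queries the samples whose predictions are least secure. Cho et al. (2024) measure this by the LDM, the smallest probability mass on which a classifier must change in order to change its prediction at a given sample. To estimate it, they perturb the parameters of the classifier with Gaussian noise $N$ times and measure each disagreement on $M$ unlabeled points.

Increasing $N$ improves the search over hypotheses, but it also lets the search overfit the $M$ points. The main theorem of Cho et al. rules out overfitting when $M=\omega(\log N)$. General inequalities for correlated Bernoulli variables (Blanchard et al., 2024) can be used to reduce this to $M=\omega((\log\log N)^2)$ in finite dimension; Appendix A reviews this and other related work. Neither result says what the estimator actually requires, or how it behaves when the requirement fails.

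This paper answers both questions for every Gaussian perturbation. Its contributions are:

- A necessary and sufficient condition $M=\omega(\Lambda(N))$ for consistency, with an error bound that is uniform over target samples (Theorem 1). With $p$ parameters, $\Lambda(N)\sim p\log\log N$.
- A proof that the same condition is necessary and sufficient for ranking samples correctly (Corollary 1).
- The exact worst-case limit of the estimator when $M$ is proportional to $\Lambda(N)$. One fixed problem attains it for every constant of proportionality (Theorem 2).

## 2 Least Disagree Metric (LDM)

This section recalls the estimator and its known guarantee, and then states the new results. Logarithms are natural, and $\log_+=\max(\log,0)$. Limits are taken along sequences with $\min(M,N)\to\infty$.

### 2.1 Definition of LDM and Its Estimator

Let $\mathcal H$ be a family of classifiers on $\mathcal X$ with $C\ge2$ labels, and let $X,X_1,\dots,X_M$ be i.i.d. from $\mathcal D_{\mathcal X}$. The disagree metric (Hanneke, 2014) and its empirical version are
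$$\rho(h,h')=\mathbb P[h(X)\ne h'(X)],\qquad \rho_M(h,h')=\frac1M\sum_{i=1}^M\mathbb I[h(X_i)\ne h'(X_i)].$$
Fix $g\in\mathcal H$ and write $\mathcal H^{g,x}=\{h:h(x)\ne g(x)\}$. Let $\mathcal H_N\subset\mathcal H$ consist of $N$ hypotheses chosen independently of the $X_i$, and put $\mathcal H_N^{g,x}=\mathcal H_N\cap\mathcal H^{g,x}$.

**Definition 1.** The LDM, its restriction to $\mathcal H_N$, and its estimator are
$$L(g,x)=\inf_{h\in\mathcal H^{g,x}}\rho(h,g),\quad L_N(g,x)=\min_{h\in\mathcal H_N^{g,x}}\rho(h,g),\quad L_{N,M}(g,x)=\min_{h\in\mathcal H_N^{g,x}}\rho_M(h,g).$$
An empty infimum equals $1$.

For a target sample $x_0$, we use the three assumptions of Cho et al.

**Assumption 1.** The metric space $(\mathcal H,d_{\mathcal H})$ is Polish.

**Assumption 2.** Every pair of hypotheses satisfies $\rho(h,h')\le B\,d_{\mathcal H}(h,h')$.

**Assumption 3 (Coverage).** There are deterministic $\alpha(N,\varepsilon)$ and $\beta(N)$, tending to $0$ as $N\to\infty$, with the following property for each $\varepsilon\in(0,1)$. With probability at least $1-\beta(N)$, the distance between $\mathcal H_N^{g,x_0}$ and $\{h\in\mathcal H^{g,x_0}:\rho(h,g)\le L(g,x_0)+\varepsilon\}$ is at most $\alpha(N,\varepsilon)/B$.

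By the triangle inequality, Assumptions 2 and 3 give
$$\mathbb P\big[\,0\le L_N(g,x_0)-L(g,x_0)\le\alpha(N,\varepsilon)+\varepsilon\,\big]\ge1-\beta(N).\tag{1}$$
Theorem 1 of Cho et al. states that if $M>8\delta^{-2}\log(CN)$, then $|L_{N,M}-L|\le2\delta+\alpha(N,\varepsilon)+\varepsilon$ at $x_0$ with probability at least $1-1/(CN)-\beta(N)$. Consistency follows when $M=\omega(\log(CN))$.

### 2.2 The Consistency Threshold under Gaussian Sampling

Identify each hypothesis $h_w$ with its parameter $w\in\mathbb R^p$, let $d_{\mathcal H}$ be the Euclidean distance, and let $g=h_v$. We allow $p=\infty$, in which case the parameter space is $\ell^2$. The set $\mathcal H_N$ consists of the first $N$ terms of an i.i.d. sequence from
$$\mu=\mathcal N(v,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_j^2),\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad \textstyle\sum_j\sigma_j^2<\infty.$$
Every nondegenerate Gaussian on a separable Hilbert space has this form in a suitable basis.

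A *problem* specifies $\mathcal X$, $\mathcal D_{\mathcal X}$, a jointly measurable family $h_w(x)$, and $x_0$. It is *admissible* if Assumptions 1–3 hold. Appendix D verifies Assumption 3 in every dimension under a simple topological condition.

The threshold depends on the effective dimension of the perturbation at resolution $e^{-t}$.

**Definition 2.** For $t\ge0$, let
$$d(t)=\min\Big\{m\ge0:\sum_{j>m}\sigma_j^2\le e^{-2t}\Big\},\qquad H(t)=\int_0^td(s)\,ds,$$
and set
$$\Lambda(N)=\int_1^\infty\frac{\min\{H(t),\log N\}}{t^2}\,dt,\qquad A(N)=\sum_j\log_+\big(\sigma_j\sqrt{\log N}\big).$$

For every covariance, $\Lambda(N)=o(\log N)$ and $A(N)=O(\Lambda(N))$ (Lemma 1). The following examples are computed in Appendix D.

| Spectrum | $\Lambda(N)\sim$ | $\lim A(N)/\Lambda(N)$ |
|---|---|---|
| $p<\infty$ | $p\log\log N$ | $1/2$ |
| $\sigma_j=e^{-\gamma j}$, $\gamma>0$ | $\sqrt{(2/\gamma)\log N}$ | $0$ |
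| $\sigma_j=j^{-\gamma}$, $\gamma>1/2$ | $\log N\big/\big((\gamma-\tfrac12)\log\log N\big)$ | $0$ |

The main theorem is proved in Appendix B.

**Theorem 1.** *Let $\mathcal H_N$ be sampled from $\mu$.*

*(a) Under Assumption 2, there is $\kappa=\kappa(B,\Sigma)$ such that for all $N\ge3$, $M\ge1$ and $u>0$, with probability at least $1-e^{-u}-1/N$,*
$$\sup_{x\in\mathcal X}|L_{N,M}(g,x)-L_N(g,x)|\le\Delta:=8\sqrt{\frac{\kappa(\Lambda(N)+1)+u}{M}}.$$
*If $\Sigma=\sigma^2I_p$, then $\kappa(\Lambda(N)+1)$ may be replaced by $p\big(\tfrac32\log\log N+\log_+\sigma+\log_+(16B)+5\big)$. For an admissible problem,*
$$\mathbb P\big[\,|L_{N,M}(g,x_0)-L(g,x_0)|\le\Delta+\alpha(N,\varepsilon)+\varepsilon\,\big]\ge1-e^{-u}-1/N-\beta(N).$$

*(b) The convergence $L_{N,M}(g,x_0)\overset{\mathbb P}{\to}L(g,x_0)$ holds for every admissible problem if and only if $M=\omega(\Lambda(N))$. There is a single admissible binary problem for which convergence fails along every other sequence $(M,N)$.*

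Active learning uses the order of the estimates rather than their values. The order has the same threshold.

**Corollary 1.** *Suppose that Assumptions 1–3 hold at $x_0$ and $x_1$, and that $L(g,x_1)<L(g,x_0)$. If $M=\omega(\Lambda(N))$, then*
$$\mathbb P[L_{N,M}(g,x_1)<L_{N,M}(g,x_0)]\to1.$$
*For any other sequence $(M,N)$, there is such a problem for which this probability tends to $0$ along a subsequence.*

### 2.3 The Limit at the Threshold

Let $\operatorname{kl}(t\|\ell)$ be the relative entropy between Bernoulli distributions. For $a\ge0$ and $\ell\in(0,1)$, define
$$\phi_a(\ell)=\min\{t\in[0,\ell]:\operatorname{kl}(t\|\ell)\le a\},\qquad \chi_p=\frac1{p\log\frac p{p-1}},$$
with $\chi_1=0$ and $\chi_\infty=1$. The function $\phi_a$ is continuous on $(0,1)$. The next theorem is proved in Appendix C.

**Theorem 2.** *Suppose that $\Lambda(N)/M\to c<\infty$ and $A(N)/M\to a$. For $\ell\in(0,1)$, put*
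$$\Psi(\ell)=\big(\phi_a(\ell)-\chi_p\,c\big)_+.$$

*(a) Every admissible problem with $L(g,x_0)=\ell$ satisfies*
$$\Psi(\ell)-o_{\mathbb P}(1)\le L_{N,M}(g,x_0)\le\ell+o_{\mathbb P}(1).$$

*(b) There is an admissible binary problem with $L(g,x_0)=\ell$, not depending on the sequence $(M,N)$, for which $L_{N,M}(g,x_0)\overset{\mathbb P}{\to}\Psi(\ell)$.*

For example, if $2\le p<\infty$ and $\log\log N/M\to r$, the worst-case limit is
$$\Big(\phi_{pr/2}(\ell)-\frac r{\log(p/(p-1))}\Big)_+.$$
For the two infinite spectra in the table, it is $(\ell-c)_+$.

**Intuition.** The two terms describe different kinds of overfitting. The Gaussian tails reach about $e^{A(N)}$ well-separated regions, and the luckiest region has empirical disagreement $\phi_a(\ell)$. Within that region, successively smaller parameter changes remove the remaining disagreements one at a time. The $N$ hypotheses resolve about $\chi_p\Lambda(N)$ such changes.

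**Remark 1.** The necessity statements concern the estimator $L_{N,M}$ under Assumptions 1–3. Further structure can remove the growth condition. For instance, none is needed if the sets $\{h\ne g\}$ have finite VC dimension (Vapnik and Chervonenkis, 1971).

### 2.4 Other Sampling Schemes

The upper bound in Theorem 1 comes from an inequality that holds for any sampling scheme. Let $\widehat H(t)$ be the logarithm of the smallest size of a subset of $\mathcal H_N$ that is an $e^{-t}$-net of $\mathcal H_N$ under $\rho$. Set
$$\widehat\Lambda=\int_1^\infty\widehat H(t)\,t^{-2}\,dt\le\log N.$$

**Proposition 1.** *Conditionally on $\mathcal H_N$, with probability at least $1-e^{-u}$,*
$$\sup_x|L_{N,M}(g,x)-L_N(g,x)|\le\min\left\{8\sqrt{\frac{\widehat\Lambda+u+3}M},\ \sqrt{\frac{\log(2N)+u}{2M}}\right\}.$$

With $u=\log(CN)$, the second entry and (1) imply the inequality of Cho et al. in its full generality.

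## 3 Conclusion

This paper determines how many unlabeled points the LDM estimator needs under Gaussian sampling. The sufficient condition $M=\omega(\log N)$ is replaced by the necessary and sufficient condition $M=\omega(\Lambda(N))$, which is exponentially weaker in finite dimension. At the threshold, the worst-case limit of the estimator has a closed form.

One remaining direction is to find the exact limit for heavy-tailed perturbations. Another is to bound the label complexity of active learning with the LDM, which these results do not address.

# Appendix

## A Related Work

The LDM, its estimator and Assumptions 1–3 are due to Cho et al. (2024). Their bound on the sampling error uses only the cardinality of $\mathcal H_N$.

*Chaining* (Dudley, 1967) uses the geometry of a class as well. Its usual Bernstein form (see Dirksen, 2015) contains a supremum-norm term, which is of order $\log N/M$ for $N$ distinct indicators. Bennett-type tails (Bennett, 1962; Wellner, 2017) are sharper for rare events. Proposition 1 combines these standard tools.

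*Local Glivenko–Cantelli* bounds control the largest deviation of Bernoulli averages. Cohen and Kontorovich (2023) and Blanchard and Voráček (2024) obtain sharp orders for independent coordinates. The closest work is Blanchard et al. (2024), who treat correlated coordinates through covering numbers under $\rho$.

- Their Theorem 4 proves uniform convergence when the covering number is integrable in the radius. Their Proposition 3 gives tree-structured counterexamples otherwise. Our counterexample shares the idea of placing rare independent events at many scales.
- In our notation, their Proposition 2 gives a bound of order $M^{-1/2}\int_1^\infty\sqrt{1+\widehat H(t)}\,t^{-3/2}dt$. For rapidly growing entropy, this has the same order as Proposition 1. In $\mathbb R^p$, it gives the sufficient condition $M=\omega((\log\log N)^2)$.

These results do not give the necessary condition for sampled hypotheses or the limit in Theorem 2.

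*Several other known ideas* enter the proofs. The function $\phi_a$ comes from the random energy model calculation (Derrida, 1981). Boosting a weak second moment bound by concentration is due to Frieze (1990). Our random phases adapt the hash functions of Datar et al. (2004). Lemmas 2 and 4 are elementary instances of the link between entropy and Gaussian small balls (Kuelbs and Li, 1993).

## B Proof of Theorem 1: The Threshold Is $\Lambda(N)$

Throughout the appendices, write
$$n=\log N,\qquad \Lambda=\Lambda(N),\qquad A=A(N),\qquad y=\log(n/\Lambda),$$
and translate the parameters so that $v=0$. Besides Hoeffding's inequality, we use three standard bounds (Boucheron et al., 2013).

- *Gaussian concentration.* If $W$ is a centered Gaussian vector with largest covariance eigenvalue $\sigma^2$, then $\mathbb P[\|W\|>(\mathbb E\|W\|^2)^{1/2}+\sigma s]\le e^{-s^2/2}$.
- *Bounded differences.* If $Q$ is a function of $M$ independent variables, each of which can change it by at most $1/M$, then $\mathbb P[|Q-\mathbb EQ|\ge s]\le2e^{-2Ms^2}$.
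- *Chernoff's bound.* If $t<\ell\le q$, then $\mathbb P[\mathrm{Bin}(M,q)\le tM]\le e^{-M\operatorname{kl}(t\|\ell)}$.

**Part (a).** A change of variable shows that for $\lambda\ge1$,
$$\int_1^\infty\min\{H(\lambda t),n\}\,t^{-2}\,dt\le\lambda\Lambda.\tag{2}$$
Work on the event of Lemma 2 below. For large $N$, use (7) with $\theta=1$, together with $A=O(\Lambda)$ and $\widehat H\le n$. This gives
$$\widehat H(t)\le O(\Lambda)+\min\{H(2(1+C_B)t),n\}\qquad(t\ge1).$$
By (2), $\widehat\Lambda=O(\Lambda)$, with a constant depending only on $B$ and $\Sigma$. For the finitely many remaining $N$, use $\widehat\Lambda\le\log N$. Proposition 1 now gives the uniform bound, and (1) gives the bound at $x_0$.

If $\Sigma=\sigma^2I_p$, then (5) gives $\widehat H(t)\le A+pC_B+p\min(t,n)$. Hence $\widehat\Lambda\le A+p(C_B+1+\log n)$. The explicit constant follows from $A\le p(\log_+\sigma+\frac12\log n)$.

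**Part (b).** If $M=\omega(\Lambda(N))$, apply part (a) with $u=\sqrt M$.

Otherwise, pass to a subsequence on which $\Lambda(N)\ge cM$ for some $c>0$. Let $N'\le N$ be the least integer with $\Lambda(N')\ge cM$. The increments of $\Lambda(\cdot)$ are at most $1$, so $N'\to\infty$ and $\Lambda(N')/M\to c$. By Lemma 1, we may also assume that $A(N')/M\to a<\infty$.

Take the problem of Theorem 2(b) with $\ell=1/2$. The proof of that theorem does not use Theorem 1. Since the hypothesis sets are nested,
$$L_{N,M}(g,x_0)\le L_{N',M}(g,x_0)\overset{\mathbb P}{\to}\Psi(\ell).$$
If $p\ge2$, then $\chi_pc>0$. If $p=1$, then $a=c/2>0$. In both cases $\Psi(\ell)<\ell$. ∎

### B.1 Supporting Lemmas and Proofs

Define the nondecreasing function
$$D(t)=\max\big\{d(t),\ \#\{j:\sigma_j\sqrt n>e^{-t}\}\big\}\le p.$$
The variances with index above $d(s)$ sum to at most $e^{-2s}$. Therefore
$$D(t)\le d(s)+ne^{2t-2s}\qquad(s\ge t).\tag{3}$$

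**Lemma 1.** *We have $\Lambda\to\infty$, $\Lambda=o(n)$ and $A=O(\Lambda)$. For each fixed $\lambda\ge1$ and all large $N$, $D(\lambda y)\le4\Lambda/y$.*

*Proof.* The function $H$ is finite and continuous, and it is strictly increasing once positive. By Fubini's theorem,
$$\Lambda=\int_0^n\frac{dS}{\max\{1,H^{-1}(S)\}}.\tag{4}$$
Since $H^{-1}(S)\to\infty$, we get $\Lambda=o(n)$, and so $y\to\infty$. Since $d(t)\ge1$ for large $t$, we have $H^{-1}(S)\le S+O(1)$, and so $\Lambda\to\infty$.

Put $s=(\lambda+1)y$ and $m=\min\{d(s),\Lambda\}$. For $2s\le t\le e^y$, both $H(t)$ and $n$ are at least $mt/2$. Thus, for large $N$,
$$\Lambda\ge\tfrac m2\big(y-\log(2s)\big)\ge my/3.$$
This forces $m<\Lambda$, so $d(s)=m\le3\Lambda/y$. By (3), $D(\lambda y)\le3\Lambda/y+\Lambda e^{-y}\le4\Lambda/y$.

Finally, $A$ has $m_0\le D(0)\le4\Lambda/y$ nonzero terms. Jensen's inequality and the monotonicity of $m\mapsto m\log(1+b/m)$ give
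$$A\le\frac{m_0}2\log\Big(1+\frac{n\operatorname{tr}\Sigma}{m_0}\Big)\le\frac{2\Lambda}y\log\Big(1+\frac{ye^y\operatorname{tr}\Sigma}4\Big)=O(\Lambda).\qquad∎$$

**Lemma 2.** *Suppose that Assumption 2 holds, and let $C_B=1+\log_+(16B)$. For $N\ge3$, with probability at least $1-1/N$,*
$$\widehat H(t)\le A+\int_0^{t+C_B}D(s)\,ds\qquad\text{for all }t\ge0.\tag{5}$$
*On this event, for each fixed $t$,*
$$\widehat H(t)\le A+o(\Lambda).\tag{6}$$
*On the same event, for each fixed $\theta\in(0,1]$, all large $N$ and all $t\ge0$,*
$$\widehat H(t)\le A+5\Lambda/\theta+H\big((1+\theta)(t+C_B)\big).\tag{7}$$

*Proof.* Set $\sigma_{p+1}=0$ if $p$ is finite. By Gaussian concentration, outside an event of probability $2N(n+1)N^{-9/2}\le1/N$, every sampled $w$ and every integer $0\le m\le\min(n,p)$ satisfy
$$\sum_{j\le m}\frac{w_j^2}{\sigma_j^2}\le16n,\qquad\Big(\sum_{j>m}w_j^2\Big)^{1/2}\le\Big(\sum_{j>m}\sigma_j^2\Big)^{1/2}+3\sigma_{m+1}\sqrt n.$$

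Fix $t\ge0$ and put $m=D(t)$. Let $P$ be a maximal set of sampled parameters with pairwise distances above $16e^{-t}$.

Suppose that $m\le n$. The coordinates beyond $m$ have norm at most $4e^{-t}$. Hence the balls of radius $4e^{-t}$ around the projections of $P$ onto $\mathbb R^m$ are disjoint. They lie in the ellipsoid with semi-axes $8\max(\sigma_j\sqrt n,e^{-t})$. Comparing volumes gives
$$\log|P|\le m\log2+\sum_j\log_+(\sigma_j\sqrt n\,e^t)\le D(t)+A+\int_0^tD\le A+\int_0^{t+1}D.$$
If $m>n$, the last bound holds because $\log|P|\le n$. The set $P$ is a $16Be^{-t}$-net under $\rho$, which proves (5).

Lemma 1 gives $D(s)=o(\Lambda)$ for fixed $s$, which proves (6).

For (7), split the integral in (5) at $y/\theta$. By Lemma 1, the first part is at most $4\Lambda/\theta$. On the second part, (3) gives $D(s)\le d((1+\theta)s)+ne^{-2\theta s}$. The last term integrates to at most $ne^{-2y}/(2\theta)\le\Lambda/\theta$. ∎

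**Proof of Proposition 1.** The left side is at most $\max_{h\in\mathcal H_N}|\rho_M(h,g)-\rho(h,g)|$. Both bounds are deterministic given $\mathcal H_N$, so it suffices to prove each separately. The second is Hoeffding's inequality with a union bound.

For the first, take smallest $e^{-2^k}$-nets $T_k$ for $0\le k\le k^*$, where the last radius is below every positive distance in $\mathcal H_N$. Map $h$ to a nearest point $h_{k^*}\in T_{k^*}$, and map each $h_k$ to a nearest point $h_{k-1}\in T_{k-1}$, using fixed tie-breaking rules. Almost surely, $\mathbb I[h\ne g]$ is the sum of the links
$$\zeta_0=\mathbb I[h_0\ne g],\qquad\zeta_k=\mathbb I[h_k\ne g]-\mathbb I[h_{k-1}\ne g].$$

There are at most $|T_k|$ links at level $k$. With $b_k=2^{k-2}$, each satisfies $|\zeta_k|\le1$ and $\mathbb E\zeta_k^2\le2e^{-2b_k}$. The inequality $e^z-1-z\le z^2e^{|z|}/2$ gives
$$\log\mathbb Ee^{\lambda(\zeta_k-\mathbb E\zeta_k)}\le\lambda^2e^{-b_k}\qquad(|\lambda|\le b_k).$$
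Apply Markov's inequality with $|\lambda|=\min\{b_k,(se^{b_k}/M)^{1/2}\}$. With probability at least $1-2e^{-s}$, the empirical mean of the link deviates from its expectation by at most
$$2\sqrt{e^{-b_k}s/M}+s/(Mb_k).$$

At level $k$, choose $s=s_k=\widehat H(2^k)+u+k+2$. The total failure probability is below $e^{-u}$. Put $z^2=(\widehat\Lambda+u+3)/M$. Monotonicity of $\widehat H$ gives $\sum_k2^{-k}s_k\le2Mz^2$. Also $\sum_k2^ke^{-b_k}<5$. By Cauchy–Schwarz, the deviations along a chain sum to at most $2\sqrt{10}\,z+8z^2$. This is at most $8z$ when $z\le1/8$, and otherwise the claim is trivial. ∎

### B.2 Proof of Corollary 1

The first claim follows from Theorem 1 applied at both points.

For the second, take the subsequence and the problem from the proof of Theorem 1(b), and fix $\ell'\in(\Psi(\ell),\ell)$. In the construction of Appendix C.2, add $\mathbb I[U<\min(-w_1,\ell')]$ to $h_w(X)$. This changes only hypotheses with $w_1<0$, which were identically zero. It increases $B$ by at most $1$ and does not affect the estimator at $x_0$.

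Adjoin an instance $x_1$ of probability zero with $h_w(x_1)=\mathbb I[w_1<-1]$. Every hypothesis that flips $x_1$ equals $\mathbb I[U<\ell']$ almost surely. Hence Assumption 3 holds at $x_1$, $L(g,x_1)=\ell'$, and $L_{N,M}(g,x_1)\overset{\mathbb P}{\to}\ell'>\Psi(\ell)$. ∎

## C Proof of Theorem 2: The Worst-Case Limit Is $\Psi$

### C.1 No Problem Falls Below $\Psi$

Apply Hoeffding's inequality to a hypothesis attaining $L_N(g,x_0)$, and use (1). This gives $L_{N,M}(g,x_0)\le\ell+o_{\mathbb P}(1)$.

For the lower bound, condition on a set $\mathcal H_N$ satisfying Lemma 2. Fix $\theta\in(0,1/2]$ and then a large integer $k_0$. Lemma 3 below gives a map $\pi$ from $\mathcal H_N$ to a coarse net. With probability tending to $1$, it also assigns to every $h$ integers $k_0<t_1\le\dots\le t_J$ such that $J\ge M\rho_M(h,\pi h)$ and the partial sums $s_j=t_1+\dots+t_j$ satisfy
$$(1-\theta)s_j\le\min\{\widehat H(t_j)+2\log t_j,\ n\}+2M.\tag{8}$$
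We bound $J$ uniformly in $h$. The constants in $O(\cdot)$ may depend on $\theta$, but not on $k_0$.

**Finite dimension.** Take $k_0$ so large that $2\log t\le\theta t$ for $t\ge k_0$. By (5) and (8), for large $N$,
$$s_j\le p't_j+C'M,\qquad p'=\frac{p+\theta}{1-\theta}>1,$$
where $C'$ does not depend on $k_0$. Put $z_j=s_j-C'M$. Then $z_j\le p'(z_j-z_{j-1})$, that is,
$$z_j\ge\frac{p'}{p'-1}\,z_{j-1}.$$
We have $z_j\ge1$ once $j\ge(C'M+1)/k_0$, while (8) gives $z_J\le2n+4M$. Since $\Lambda\sim p\log n$, we have $\log(2n+4M)/M\to c/p$. Therefore
$$\frac JM\le O(1/k_0)+\frac c{p\log(p'/(p'-1))}+o(1).$$

**Infinite dimension.** Let $S(t)=\sum_{j:t_j\le t}t_j$, so that $J=\int_{k_0}^\infty S(t)t^{-2}\,dt$. Take $k_0$ so large that $(1+\theta)(t+C_B)\le(1+2\theta)t$ for $t\ge k_0$. By (7) and (8),
$$(1-\theta)S(t)\le O(M)+2\log t+\min\{H((1+2\theta)t),n\}.$$
Integrating and using (2), we obtain
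$$\frac JM\le O(1/k_0)+\frac{1+2\theta}{1-\theta}\,c+o(1).$$

In either case, given $\eta>0$, we can choose $\theta$ so that for every sufficiently large $k_0$,
$$\max_{h\in\mathcal H_N}\rho_M(h,\pi h)\le\chi_pc+\eta\quad\text{with probability tending to }1.\tag{9}$$

**The coarse net.** If $\phi_a(\ell)=0$, there is nothing to prove. Otherwise fix $0\le t<\phi_a(\ell)$, so that $\operatorname{kl}(t\|\ell)>a$. Enlarge $k_0$ until $\tilde\ell=\ell-2e^{-k_0}$ satisfies $\tilde\ell>t$ and $\operatorname{kl}(t\|\tilde\ell)>a$.

Every $h\in\mathcal H_N^{g,x_0}$ has $\rho(\pi h,g)\ge\tilde\ell$. By (6), $\pi$ takes at most $e^{(a+o(1))M}$ values. Chernoff's bound and a union bound show that, with probability tending to $1$, all these hypotheses satisfy $\rho_M(\pi h,g)>t$. Together with (9), this gives
$$L_{N,M}(g,x_0)\ge t-\chi_pc-\eta.$$
Let $t\uparrow\phi_a(\ell)$ and $\eta\downarrow0$. Since $L_{N,M}\ge0$, part (a) follows. ∎

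### C.2 One Problem Attains $\Psi$

**Random phases.** A *phase of frequency $f$* is the random function
$$\Phi(w)=f\sum_j\xi_jw_j+\Theta\pmod1,$$
where the $\xi_j$ are independent standard normals and $\Theta$ is an independent uniform variable on $[0,1)$. The series converges almost surely for each $w$. We set it to $0$ where it diverges, which gives a jointly measurable function.

Fix $w,w'$ and put $\tau=f\|w-w'\|$. Then $\Phi(w)$ is uniform, and $\Phi(w')-\Phi(w)$ is an independent $\mathcal N(0,\tau^2)$ variable modulo $1$. Consequently:

- **(P1)** For every $q\in(0,1)$, $\mathbb P[\Phi(w)<q\le\Phi(w')]\le\tau$.
- **(P2)** If $\tau\ge1$, the joint density of $(\Phi(w),\Phi(w'))$ is at most $1+e^{-\tau^2}$.

Property (P2) follows from the Fourier series $1+2\sum_{r\ge1}e^{-2\pi^2r^2\tau^2}\cos(2\pi rz)$ of the wrapped normal density.

**The problem.** For $k\ge1$, let $m_k=\lceil\log_2(k^4e^k)\rceil$ and $q_k=2^{-m_k}$. Choose $k_1\ge1$ and $q_0\in(0,1)$ such that
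$$(1-q_0)\prod_{k\ge k_1}(1-q_k)=\ell.$$
Using independent phases throughout, define random sets of parameters as follows.

- $E_0$ is the set on which one phase of frequency $1$ is below $q_0$.
- For $0<k<k_1$, $E_k$ is empty.
- For $k\ge k_1$, $E_k$ is the set on which $m_k$ phases of frequency $ke^k$ are all below $1/2$. Thus $\mathbb P[w\in E_k]=q_k$.

An instance $X$ consists of the variables defining all these phases and an independent uniform variable $U\in[0,1)$. Put
$$h_w(X)=\mathbb I[U<w_1]\cdot\mathbb I\Big[w\notin\bigcup_kE_k\Big].$$
Adjoin an instance $x_0$ of probability zero with $h_w(x_0)=\mathbb I[w_1>1]$. Then $g=h_0$ is identically zero.

Every hypothesis that flips $x_0$ has $\rho(h_w,g)=\ell$. Hence $L(g,x_0)=\ell$, and Assumption 3 holds with $\alpha=0$ and $\beta(N)=\mu(w_1\le1)^N$. By (P1), for $k\ge k_1$,
$$\mathbb P[w\in E_k,\ w'\notin E_k]\le m_k\cdot2q_k\cdot ke^k\|w-w'\|\le2m_kk^{-3}\|w-w'\|.$$
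These coefficients are summable because $m_k=O(k)$. The variable $U$ and the set $E_0$ contribute at most $3\|w-w'\|$ to $\rho(h_w,h_{w'})$. Thus Assumption 2 holds, and the problem is admissible.

**Constants for the analysis.** If $c=0$, then $a=0$ and part (a) already gives the limit. Assume that $c>0$, so that $M=O(\Lambda)=o(n)$. By part (a), it suffices to bound $L_{N,M}(g,x_0)$ from above.

Fix $\theta\in(0,1/4)$. Let $\ell_K=\mathbb P[w\notin\bigcup_{k\le K}E_k]$, which decreases to $\ell$. Let $\delta_k=(1+e^{-\theta^2k^2})^{m_k}-1$, which tends to $0$. Choose $K\ge\max(k_1,1/\theta)$ so large that $\phi_a(\ell_K)\le\phi_a(\ell)+\theta$ and
$$\log(2/q_k)\le(1+\theta)k,\qquad4(e^{-\theta k}+\delta_k)\le\theta\qquad(k>K).\tag{10}$$
If $p=\infty$, then $H(k)/k\to\infty$, and we also require $(1+2\theta)k\le\theta H(k)$ for $k>K$. Write $E_{i,k}$ for the sets defined by $X_i$.

**Step 1: spreading the Gaussian.** Let $m_0=\#\{j:\sigma_j\sqrt n>1\}$. In the first $m_0$ coordinates, take the ellipsoid with semi-axes $\sigma_j\sqrt n/y$ centered at $(2\sigma_1\sqrt n/y,0,\dots,0)$. Let $Z$ be a maximal $y$-separated subset of it. The balls of radius $y$ around $Z$ cover the ellipsoid, and $m_0\le4\Lambda/y$ by Lemma 1. Comparing volumes gives
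$$\log|Z|\ge A-2m_0\log y=(a-o(1))M.$$

Draw $z$ uniformly from $Z$ and $W\sim\mu$ independently. Define the measure
$$\nu(G)=\mathbb P[z+W\in G,\ \|W\|\le y/4].$$
Its total mass tends to $1$. For large $N$ we have $y\le\log n$, so $\nu$ is carried by $\{w_1>1\}$. Lemma 4 below is uniform over the center of the ball, so its bound also holds for $\nu$.

**Step 2: overfitting across regions.** Put $F_i(w)=\mathbb I[w\notin\bigcup_{k\le K}E_{i,k}]$ and $t=\phi_a(\ell_K)+\theta$. Define
$$G_*=\Big\{w:w_1>1,\ \sum_iF_i(w)\le tM\Big\},\qquad P_*=\mathbb P[\mathrm{Bin}(M,\ell_K)\le tM].$$
Stirling's formula gives $P_*\ge e^{-(a+o(1))M}$. Also $\mathbb E\nu(G_*)=(1-o(1))P_*$.

Points arising from different elements of $Z$ are at least $y/2$ apart, and each $F_i$ involves a fixed number of phases. By (P2), two such points both lie in $G_*$ with probability at most $e^{o(M)}P_*^2$. Therefore
$$\mathbb E\nu(G_*)^2\le P_*/|Z|+e^{o(M)}P_*^2\le e^{o(M)}P_*^2.$$
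The Paley–Zygmund inequality $\mathbb P[V\ge\mathbb EV/2]\ge(\mathbb EV)^2/(4\mathbb EV^2)$ shows that $\nu(G_*)\ge P_*/4$ with probability at least $e^{-o(M)}$.

On this event, split $G_*$ according to the at most $2^M$ patterns $(F_i(w))_{i\le M}$. For large $N$, we obtain a set $G_0\subset G_*$ and an index set $I$ such that
$$\nu(G_0)\ge e^{-S_0},\qquad S_0:=(a+1)M,\qquad|I|\le tM,$$
and $F_i$ vanishes on $G_0$ for every $i\notin I$. These choices use only the levels $k\le K$.

**Step 3: removing disagreements one at a time.** If $p=1$, set $J=0$ and $G=G_0$. Then (11) and (12) below hold immediately.

For $p\ge2$, let $k(S)$ be the least integer $k>K$ satisfying
$$(1-\theta)H(k)\ge S+(1+2\theta)k.$$
It exists because $\theta<1/4$. Define the deterministic sequence $S_{j+1}=S_j+(1+\theta)k(S_j)$, and let $J$ be the largest $j$ with $S_j\le(1-\theta)n$.

Start with $G=G_0$ and examine the indices $i\in I$ in turn. After $j$ successes, we maintain $\nu(G)\ge e^{-S_j}$. Put $k=k(S_j)$ and $V=\nu(G\cap E_{i,k})$. Call $i$ a *success* if $V\ge q_k\nu(G)/2$, and in that case replace $G$ by $G\cap E_{i,k}$. By (10), this preserves the invariant. After a failure, leave $G$ unchanged. Stop after $J$ successes or when $I$ is exhausted.

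The sets $E_{i,k}$ with $k>K$ are independent of everything used before $i$ is examined. Conditionally on that past, $\mathbb EV=q_k\nu(G)$. To bound $\mathbb EV^2$, use Lemma 4 for pairs at distance at most $\theta e^{-k}$, and (P2) for the remaining pairs. This gives
$$\frac{\operatorname{Var}V}{(\mathbb EV)^2}\le\frac{e^{-(1-\theta)H(k)}}{q_k\nu(G)}+\delta_k\le e^{-\theta k}+\delta_k.$$
By Chebyshev's inequality and (10), each index fails with conditional probability at most $\theta$. By Markov's inequality, there are at most $2\theta M$ failures with probability at least $1/2$.

For $w$ in the final set $G$, we have $h_w(X_i)=0$ whenever $i\notin I$ or $i$ is a success. Thus, with overall probability at least $e^{-o(M)}$,
$$\nu(G)\ge N^{-(1-\theta)},\qquad\sup_{w\in G}\rho_M(h_w,g)\le t_*:=2\theta+\big(\phi_a(\ell)-J/M\big)_+.\tag{11}$$

**Step 4: counting the removals.** We show that
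$$\liminf_{\theta\downarrow0}\ \liminf_{M,N\to\infty}J/M\ge\chi_pc.\tag{12}$$
If $2\le p<\infty$, then $H(k)=pk-O(1)$. Hence
$$S_{j+1}\le\gamma_\theta S_j+O(1),\qquad\gamma_\theta=1+\frac{1+\theta}{(1-\theta)p-1-2\theta}.$$
It follows that $S_j=O(M\gamma_\theta^j)$, so $J\ge(\log n-\log M-O(1))/\log\gamma_\theta$. We have $\log n/M\to c/p$, and $\gamma_\theta\to p/(p-1)$ as $\theta\downarrow0$. This proves (12) for finite $p$.

If $p=\infty$, put $T(S)=H^{-1}(S/(1-2\theta))$. For large $N$ and all $S\ge S_0$, the choice of $K$ gives $k(S)\le\lceil T(S)\rceil\le(1+\theta)T(S)$. Since $T$ is increasing, $\int_{S_j}^{S_{j+1}}dS/T(S)\le(1+\theta)^2$. Summing over $j\le J$ and using (4),
$$(J+1)(1+\theta)^2\ge\int_{S_0}^{(1-\theta)n}\frac{dS}{T(S)}\ge(1-2\theta)\big(\Lambda-o(M)\big).$$
Here the part of (4) with $S\le S_0/(1-2\theta)$ is $o(M)$, because its integrand tends to $0$. This completes the proof of (12).

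**Step 5: returning to the sampled hypotheses.** Let $\mu_z$ be the translate of $\mu$ by $z$. Every $z\in Z$ has $R_z^2:=\sum_jz_j^2/\sigma_j^2\le9n/y^2$. The density $d\mu_z/d\mu$ has $L^y(\mu)$ norm $e^{(y-1)R_z^2/2}$. By Hölder's inequality,
$$\nu(G)\le\max_{z\in Z}\mu_z(G)\le e^{5n/y}\mu(G)^{1-1/y}.$$
Since $y\to\infty$, (11) implies that $\mu(G)\ge N^{-1+\theta/2}$ for large $N$.

Now define the quantile
$$Q=\min\big\{s\ge0:\ \mu\big(w:w_1>1,\ \rho_M(h_w,g)\le s\big)\ge N^{-1+\theta/2}\big\}.$$
We have shown that $\mathbb P[Q\le t_*]\ge e^{-o(M)}$. Changing one $X_i$ changes $Q$ by at most $1/M$. The bounded differences inequality therefore gives first $\mathbb EQ\le t_*+o(1)$, and then $Q\le t_*+o_{\mathbb P}(1)$.

The sampled hypotheses are independent of the $X_i$. Hence $L_{N,M}(g,x_0)\le Q$ with probability at least $1-\exp(-N^{\theta/2})$. Letting $\theta\downarrow0$ and using (12), we obtain $L_{N,M}(g,x_0)\le\Psi(\ell)+o_{\mathbb P}(1)$. ∎

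### C.3 Supporting Lemmas and Proofs

**Lemma 3.** *Fix $\mathcal H_N$, $\theta\in(0,1/2]$, and an integer $k_0\ge1$ with $\sum_{k>k_0}e^{1-\theta k}\le1$. There is a map $\pi:\mathcal H_N\to\mathcal H_N$, not depending on the $X_i$, that takes at most $e^{\widehat H(k_0)}$ values and satisfies $\rho(h,\pi h)\le2e^{-k_0}$. With probability at least $1-2e^{-M}$, every $h\in\mathcal H_N$ admits integers $k_0<t_1\le\dots\le t_J$ satisfying (8) and $J\ge M\rho_M(h,\pi h)$.*

*Proof.* Build chains $h_{k^*},\dots,h_{k_0}$ as in the proof of Proposition 1, now using smallest $e^{-k}$-nets. Put $\pi h=h_{k_0}$. Then $\rho(h,h_{k^*})=0$ and $\rho(h_k,h_{k-1})\le e^{1-k}$. Summing gives $\rho(h,\pi h)\le2e^{-k_0}$.

Let $\tau_i(h)$ be the first level $k>k_0$ at which $h_k(X_i)\ne h_{k-1}(X_i)$, or $\infty$ if there is none. Almost surely, $h(X_i)\ne\pi h(X_i)$ implies $\tau_i(h)<\infty$. Put
$$Y_k(h)=\sum_{i:\,\tau_i(h)\le k}\tau_i(h).$$
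The $\tau_i(h)$ are independent over $i$, and $\mathbb P[\tau_i(h)=j]\le e^{1-j}$. Thus
$$\mathbb Ee^{(1-\theta)Y_k(h)}\le\Big(1+\sum_{j>k_0}e^{1-\theta j}\Big)^M\le e^M.$$

The variable $Y_k(h)$ depends on $h$ only through $h_k$. By Markov's inequality and a union bound over the nets, with probability at least $1-e^{-M}$,
$$(1-\theta)Y_k(h)\le\widehat H(k)+2\log k+2M\qquad\text{for all }h\text{ and }k.$$
A union bound over $\mathcal H_N$ likewise gives $(1-\theta)Y_{k^*}(h)\le n+2M$ for all $h$, with probability at least $1-e^{-M}$.

Let $t_1\le\dots\le t_J$ list the finite $\tau_i(h)$. Then $s_j\le Y_{t_j}(h)\le Y_{k^*}(h)$, which gives (8). ∎

**Lemma 4.** *For $t\ge0$ and $\theta\in(0,1/2]$, every closed ball of radius $\theta e^{-t}$ has $\mu$-measure at most $e^{-(1-\theta)H(t)}$.*

*Proof.* Let $m=d(t)$. If $m=0$, then $H(t)=0$ and the claim is trivial. Otherwise put
$$r_j=me^{2t}\sigma_j^2,\qquad R=\tfrac12\sum_j\log(1+r_j),\qquad\epsilon_j^2=\sum_{i\ge j}\sigma_i^2.$$
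We have $d(s)=\#\{j:\epsilon_j>e^{-s}\}$. For $j\le m$, we also have $\epsilon_j^2\le m\sigma_j^2+e^{-2t}$. Hence
$$H(t)\le\sum_{j\le m}\log(\epsilon_je^t)\le R.$$

Next, $R\ge\frac m2\log2$. This is clear if $r_m\ge1$. If $r_m<1$, it follows from $\sum_{j\ge m}r_j>m$ and the inequality $\log(1+r)\ge r\log2$ on $[0,1]$.

For $W\sim\mu$, any center $w$ and any $\lambda>0$, Gaussian integration gives $\mathbb Ee^{-\lambda\|W-w\|^2}\le\prod_j(1+2\lambda\sigma_j^2)^{-1/2}$. Take $\lambda=me^{2t}/2$. By Markov's inequality,
$$\mathbb P[\|W-w\|\le\theta e^{-t}]\le e^{m\theta^2/2-R}\le e^{-(1-2\theta^2)R}\le e^{-(1-\theta)H(t)}.\qquad∎$$

## D Verification of Coverage and of the Examples

### D.1 Coverage in Every Dimension

Cho et al. verify Assumption 3 for linear classifiers in the plane. A qualitative version holds much more generally.

**Proposition 2.** *If $\mathcal H^{g,x_0}$ is nonempty and lies in the closure of its interior, then Assumption 3 holds under Gaussian sampling, with $\beta(N)=e^{-\sqrt N}$ for large $N$.*

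*Proof.* Let $O$ be the interior. For each $\varepsilon$, choose $w_\varepsilon\in\mathcal H^{g,x_0}$ with $\rho(h_{w_\varepsilon},g)\le L(g,x_0)+\varepsilon$. Since $\mu$ has full support, every ball around $w_\varepsilon$ meets $O$ in positive measure.

When $N^{-1/2}<\mu(O)$, let $r_N$ be the least radius for which the closed ball meets $O$ in measure at least $N^{-1/2}$. Then $r_N\to0$, and all $N$ samples miss this intersection with probability at most $e^{-\sqrt N}$. Take $\alpha(N,\varepsilon)=Br_N$. For the remaining $N$, take $\beta(N)=1$. ∎

The topological condition holds for the weights of a linear last layer whenever the feature vector of $x_0$ is nonzero. Adding a small positive multiple of that vector to the weights of the predicted class makes the prediction strict.

### D.2 The Three Spectra

Each entry of the table in Section 2.2 follows from (4).

- If $p<\infty$, then $d(t)=p$ for large $t$, so $H^{-1}(S)\sim S/p$. Thus $\Lambda\sim p\log n$, while $A\sim\frac p2\log n$.
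- If $\sigma_j=e^{-\gamma j}$, then $d(t)\sim t/\gamma$, so $H^{-1}(S)\sim\sqrt{2\gamma S}$. Thus $\Lambda\sim\sqrt{2n/\gamma}$, while $A=O(\log^2n)$.
- If $\sigma_j=j^{-\gamma}$, then $d(t)\asymp e^{t/(\gamma-1/2)}$, so $H^{-1}(S)\sim(\gamma-\frac12)\log S$. Thus $\Lambda\sim n/((\gamma-\frac12)\log n)$, while $A=O(n^{1/(2\gamma)})$.
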